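# Averaging many kernel regressions: a finite-sample risk formula and sharp rates

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The risk of any affine combination of local constant and local linear estimators is approximated with a finite-sample error bound.
- For smooth, nondegenerate models and shrinking bandwidths, the more numerous type of estimator alone sets the best rate.
- For some Hölder designs and standard kernels, no number of geometrically spaced, shrinking bandwidths beats the rate of two local linear estimators.

**Abstract.** Liu (2018) expanded the weighted integrated mean squared error of an average of one local constant and one local linear estimator. We extend the expansion to any number of estimators, with a finite-sample error bound and no smoothness conditions. We then minimize the risk over all nonrandom real weights and all bandwidths with $h\to0$ and $nh^2\to\infty$. If the regression function and design density are smooth and the bias coefficients are linearly independent, the minimum for $J_0$ local constant and $J_1$ local linear estimators has exact order $n^{-4J/(4J+1)}$, where $J=\max(J_0,J_1)$. If the regression function is $C^3$ and the density is Hölder of order $a<1$, two local linear estimators attain $n^{-(4+2a)/(5+2a)}$. For the Epanechnikov and other beta kernels with geometrically spaced bandwidths, we exhibit such densities under which no number of estimators does better, provided the regression function is nonlinear on an interval of positive weight.

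*JEL classification:* C14, C51, C52

*Keywords:* Local constant estimator; Local linear estimator; Lower bound; Model averaging

## 1. Introduction

An average of kernel regression estimators can be more accurate than each of its components. Seifert and Gasser (2000) combine a local constant and a local linear fit with a common bandwidth. Liu (2018) allows two bandwidths of the same order and a weight of either sign, and derives the weighted integrated mean squared error (WIMSE). Henderson and Parmeter (2016) report simulation gains from larger collections of estimators. Zhu et al. (2023) prove that cross-validated weights for local constant estimators are asymptotically optimal, and Rigollet and Tsybakov (2007) and Chernova et al. (2020) give related results for densities. These optimality results compare a procedure with the best weights. Our question is how well the best weights and bandwidths can do.

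We give three results. Theorem 1 extends Liu's expansion to arbitrarily many estimators, arbitrary bandwidth ratios, nonsmooth models and weight functions that reach the boundary. Theorem 2 finds the exact order of the minimal WIMSE in smooth models under a linear independence condition. It restricts neither the size of the weights nor the spacing of the shrinking bandwidths. Theorem 3 treats Hölder continuous design densities, the class in Liu's assumptions. It shows that the gain in rate can stop at two local linear estimators, however many geometrically spaced bandwidths are used.

The upper bounds in Theorems 2 and 3 use the classical generalized jackknife; see Schucany and Sommers (1977), Härdle (1986), Jones and Foster (1993), and, for local linear fits, Cheng et al. (2018). The matching lower bounds are, to our knowledge, new. They hold for a fixed regression function, which may be a polynomial, and for weights chosen with full knowledge of the model. They therefore do not follow from minimax bounds such as those of Fan (1993).

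## 2. Model and estimation

We observe independent copies $(x_i,y_i)$, $i=1,\dots,n$, of
$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i\mid x_i)=0,\qquad \mathrm E(e_i^2\mid x_i)=\sigma^2(x_i).$$
The regressor has density $f$ on $[0,1]$, and $f=0$ elsewhere.

Let $p=0$ denote the local constant fit, with $U(u)=1$, and $p=1$ the local linear fit, with $U(u)=(1,u)'$. Let $\iota$ be the first unit vector. For a kernel $k$ and bandwidth $h$, put $u_i=(x_i-x)/h$, $\Omega(u)=k(u)U(u)U(u)'$ and $G_n=\sum_{i\le n}\Omega(u_i)$. The estimator is
$$\hat m_{p,h}(x)=1\{G_n\succeq I\}\;\iota'G_n^{-1}\sum_{i=1}^nk(u_i)U(u_i)y_i. \tag{1}$$
The indicator sets the fit to zero when the local design is nearly singular, an event whose probability is exponentially small in $nh$. Some safeguard is needed because a window can be empty, and the unmodified local linear fit can have infinite variance (Seifert and Gasser, 1996).

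An *average* is an estimator
$$\hat m=\sum_{j=1}^M\lambda_j\hat m_{p_j,h_j},\qquad \lambda_j\in\mathbb R,\qquad\sum_{j=1}^M\lambda_j=1. \tag{2}$$
Its weights and bandwidths are nonrandom and do not depend on $x$. They may depend on $n$ and on the model. For a weight function $w\ge0$, write $\|\varphi\|^2=\int_0^1\varphi^2w$ and $\mathrm{WIMSE}=\mathrm E\|\hat m-m\|^2$. Liu's estimator has one term of each type.

The population counterpart of (1) has kernel and bias
$$\bar W_p(u;h)=f(x+hu)k(u)\,\iota'S^{-1}U(u),\qquad b_{p,h}(x)=\int\bar W_p(u;h)m(x+hu)\,du-m(x),$$
where $S=\int\Omega(u)f(x+hu)\,du$.

## 3. Asymptotic theory

Write $\kappa_s=\int|u|^sk(u)\,du$, $k_h(u)=k(u/h)/h$ and $V=\int_0^1\sigma^2w/f$. Proofs are in the Appendix.

**Assumption 1.** The functions $m$, $\sigma^2$, $w$, $f$ and $1/f$ are measurable and bounded on $[0,1]$.

**Assumption 2.** The kernel is a bounded symmetric density that vanishes outside $[-1,1]$ and is bounded away from zero near the origin.

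**Assumption 3.** The variance $\sigma^2$ is bounded away from zero, $\int w>0$, and $w$ vanishes outside a compact interval $\mathcal W\subset(0,1)$.

The first theorem needs neither Assumption 3 nor any continuity.

**Theorem 1.** *Under Assumptions 1 and 2, there are a constant $C$ and a bounded function $\eta$, with $\eta(h)\to0$ as $h\to0$, such that the following holds. For all $n$, all $M$ and every average with bandwidths in $[1/n,1]$,*
$$\left|\,\mathrm{WIMSE}^{1/2}-\left\{\Big\|\sum_j\lambda_jb_{p_j,h_j}\Big\|^2+\frac Vn\int\Big(\sum_j\lambda_jk_{h_j}\Big)^2\right\}^{1/2}\right|
\le\sum_j\frac{|\lambda_j|}{\sqrt{nh_j}}\left(\eta(h_j)+\frac C{\sqrt{nh_j}}\right).$$

Suppose that $m'$ is Lipschitz, $f$ is continuously differentiable and $w$ is supported in the interior. By dominated convergence, $h^{-2}b_{p,h}$ tends in $L^2(w)$ to
$$A_{p,1}=\kappa_2\{m''/2+(1-p)m'f'/f\}.$$
Taking $M=2$ and a fixed weight then gives Theorem 1 of Liu (2018) for the safeguarded estimators. The ratio of the two bandwidths no longer has to converge.

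We now minimize the WIMSE. Let $d_n\to\infty$ arbitrarily slowly, with $d_n\le\log n$, and take all bandwidths in
$$\mathcal H_n=[\,d_nn^{-1/2},\ 1/d_n\,].$$
When $m$ and $f$ are smooth, $b_{p,h}(x)$ is a smooth even function of $h$ near zero for $x\in\mathcal W$, because $\bar W_p(-u;-h)=\bar W_p(u;h)$. Let $A_{p,r}(x)$ be the coefficient of $h^{2r}$ in its Taylor expansion.

**Theorem 2.** *Let Assumptions 1–3 hold and $m,f\in C^\infty(0,1)$. Fix $J_0,J_1\ge0$ with $J=\max(J_0,J_1)\ge1$. Let $R_n$ be the infimum of the WIMSE over all averages of $J_0$ local constant and $J_1$ local linear estimators with bandwidths in $\mathcal H_n$.*

*(i) $R_n=O(n^{-4J/(4J+1)})$.*

*(ii) If the functions $A_{p,r}$, $p\in\{0,1\}$, $1\le r\le J_p$, are linearly independent in $L^2(w)$, then $\liminf_n n^{4J/(4J+1)}R_n>0$.*

Under the independence condition, one estimator of each type gives $n^{-4/5}$, two of the same type give $n^{-8/9}$, and two of each type still give $n^{-8/9}$. Part (ii) covers equal or nearly equal bandwidths with huge weights of opposite sign. The error bound of Theorem 1 is uninformative there, so the proof works with the exact mean of the estimator.

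For Liu's pair, the condition says that $m''$ and $m'f'/f$ are linearly independent. For an example with general $J$, take $f(x)\propto e^x$. Then $A_{0,r}$ and $A_{0,r}-A_{1,r}$ are constant-coefficient combinations of $m',m'',\dots$, with highest-order terms $\kappa_{2r}m^{(2r)}/(2r)!$ and $\kappa_{2r}m^{(2r-1)}/(2r-1)!$. The condition therefore holds for every polynomial $m$ of degree at least $2J$.

Neither independence nor $h\to0$ can simply be dropped. If $f$ is constant, the two types have the same bias and the jackknife works across types. For the second point, let $m(x)=\sin2\pi x$ and $f(x)=1+\frac12\cos2\pi x$, so that the condition holds for Liu's pair. The local constant fit with infinite bandwidth is the sample mean, which has bias $-m$. Combining it with $\hat m_{1,h}$, with weight $(1-2\pi^2\kappa_2h^2)^{-1}$ on the latter, leaves bias $O(h^4)$ and attains $O(n^{-8/9})$.

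We turn to rough designs. Fix $a\in(0,1)$ and $\gamma>1$. Call an average *$\gamma$-spaced* if any two of its terms of the same type have bandwidths differing by a factor of at least $\gamma$. The two types may share bandwidths, and $M$ may grow with $n$. Let $R_n(s)$ be the infimum of the WIMSE over $\gamma$-spaced averages with bandwidths in $\mathcal H_n$ and the following composition.

| $s$ | Local constant terms | Local linear terms |
|---|---|---|
| $1+a$ | any number | none |
| $2$ | any number | at most one |
| $2+a$ | any number | any number |

**Theorem 3.** *Let Assumptions 1–3 hold, $m\in C^3(0,1)$ and $s\in\{1+a,\,2,\,2+a\}$.*

*(i) If $f$ is Hölder of order $a$ on $[0,1]$, then $R_n(s)=O(n^{-2s/(2s+1)})$. For $s=2+a$, two local linear terms suffice.*

*(ii) Let $k(u)\propto(1-u^2)^\nu$ on $[-1,1]$, with $\nu\ge0$. There is $\theta_0>1$, depending only on $a$, $\gamma$ and $\nu$, with the following property. Suppose that*
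$$f(x)=f_0+f_1\sum_{l\ge0}\theta^{-al}\cos(\theta^lx),\qquad 1<\theta<\theta_0,\quad f_1\ne0, \tag{3}$$
*on $[0,1]$, and that there is an interval on which $w$ is bounded away from zero and $m$ is not affine. Then $\liminf_n n^{2s/(2s+1)}R_n(s)>0$.*

The Weierstrass density (3) is Hölder of order $a$, so all three rates are exact. The kernels include the uniform, Epanechnikov, biweight and triweight. Even for $m(x)=x^2$, no average in the class improves on $n^{-(4+2a)/(5+2a)}$.

The first row of the table also clarifies Liu's theorem. Its formula contains $f'$, although its assumptions ask only for a Hölder density. Under (3), the local constant estimator does not reach the rate $n^{-4/5}$, so additional smoothness is needed there.

## 4. Data-driven weights

A known aggregation inequality makes the rates feasible without knowledge of the smoothness. Split the sample into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. On the first part, compute both types of estimator at every bandwidth $\gamma^{-i}\in\mathcal H_{n_1}$, $i\in\mathbb N$. This gives $M=O(\log n)$ fits $\hat m_j$. On the second part, regress $y_i$ on these fits by minimum-norm least squares, using the observations with $x_i\in\mathcal W$. Let $\tilde m$ be the resulting linear combination, truncated to $[-\log n,\log n]$.

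**Corollary 1.** *Under Assumptions 1–3, for large $n$,*
$$\mathrm E\int_{\mathcal W}(\tilde m-m)^2f\le\inf_{\lambda\in\mathbb R^M}\mathrm E\int_{\mathcal W}\Big(\sum_j\lambda_j\hat m_j-m\Big)^2f+\frac{8M\log^2n}{n_2+1}.$$
*Hence $\mathrm E\|\tilde m-m\|^2=O(n^{-(4+2a)/(5+2a)})$ if $m\in C^3(0,1)$ and $f$ is Hölder of order $a$. If $m,f\in C^\infty(0,1)$, it is $O(n^{-4J/(4J+1)})$ for every $J$.*

## Appendix. Proofs

Throughout, $N=nh$, and $c,C$ are positive constants that may change from line to line. For $x\in[0,1]$ and $h\le1$, the map $u\mapsto x+hu$ sends $[-\frac12,0]$ or $[0,\frac12]$ into $[0,1]$. Assumptions 1 and 2 therefore give $S\succeq c_0I$ for a fixed $c_0>0$.

### A.1. Proof of Theorem 1

Fix $x$, $p$ and $h$. The vector $\beta=S^{-1}\int k(u)U(u)(mf)(x+hu)\,du$ is bounded, and $\iota'\beta=m(x)+b_{p,h}(x)$. Define
$$Z=N^{-1}\sum_ik(u_i)U(u_i)\{y_i-U(u_i)'\beta\},\qquad R=\hat m_{p,h}(x)-\iota'\beta-\iota'S^{-1}Z.$$
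Then $\mathrm EZ=0$. We claim that $\mathrm ER^2\le CN^{-2}$.

Let $X$ denote the design, $N_x=\#\{i:|u_i|\le1\}$ and $Z^\circ=\mathrm E(Z\mid X)$. Since $N\ge1$, Rosenthal's inequality gives
$$\mathrm E|G_n/N-S|^4+\mathrm E|Z^\circ|^4\le CN^{-2},\qquad \mathrm EN_x^4\le CN^4.$$
Also $\mathrm E(|Z|^2\mid X)\le|Z^\circ|^2+CN_x/N^2$.

Let $\mathcal E=\{|G_n/N-S|\le c_0/2\}$ if $N\ge2/c_0$, and let $\mathcal E$ be empty otherwise. Bernstein's inequality gives $\Pr(\mathcal E^c)\le Ce^{-cN}$. On $\mathcal E$ the indicator in (1) equals one, and
$$|R|=|\iota'\{(G_n/N)^{-1}-S^{-1}\}Z|\le C|G_n/N-S|\,|Z|.$$
Everywhere, $|R|\le C(1+N|Z|)$, so $\mathrm E(R^2\mid X)\le C(1+N_x^2)$. The Cauchy–Schwarz inequality, applied on $\mathcal E$ and on $\mathcal E^c$, proves the claim.

The term $\iota'S^{-1}Z$ is the mean of $n$ independent copies of the centered variable
$$\psi=h^{-1}k(u_1)\,\iota'S^{-1}U(u_1)\{y_1-U(u_1)'\beta\}.$$
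Write $\|\psi\|_*^2=\int\mathrm E\psi^2\,w\,dx$. By Minkowski's inequality, $\mathrm{WIMSE}^{1/2}$ is within $C\sum_j|\lambda_j|/(nh_j)$ of
$$\Big\{\Big\|\sum_j\lambda_jb_{p_j,h_j}\Big\|^2+n^{-1}\Big\|\sum_j\lambda_j\psi_j\Big\|_*^2\Big\}^{1/2}.$$

Put $\psi^\circ=k_h(x_1-x)e_1/f(x)$. Then $h\,\mathrm E(\psi-\psi^\circ)^2$ is at most
$$C\int_{\{|u|\le1,\ x+hu\in[0,1]\}}\Big[\{\iota'S^{-1}U(u)-1/f(x)\}^2+\{m(x+hu)-U(u)'\beta\}^2\Big]du.$$
This is bounded. It tends to zero with $h$ at interior Lebesgue points of both $f$ and $m$, where $S\to f(x)\int\Omega$ and $\beta\to m(x)\iota$. Dominated convergence gives $\sqrt h\,\|\psi-\psi^\circ\|_*\to0$.

Finally,
$$\Big\|\sum_j\lambda_j\psi_j^\circ\Big\|_*^2=\int\Big(\sum_j\lambda_jk_{h_j}(u)\Big)^2V(u)\,du,\qquad V(u)=\int_0^1\frac{(\sigma^2f)(x+u)\,w(x)}{f(x)^2}\,dx.$$
Continuity of translation in $L^1$ shows that $V(u)$ is continuous, with $V(0)=V$. So $k_h(u)\{V(u)^{1/2}-V^{1/2}\}$ has $L^2$ norm $o(h^{-1/2})$. Two more applications of Minkowski's inequality complete the proof. ∎

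### A.2. Preliminaries for the lower bounds

From now on, $x\in\mathcal W$, bandwidths lie in $\mathcal H_n$, and $n$ is large. Write an average as $\hat m(x)=\sum_i\ell_i(x)y_i$, and set
$$v(x)^2=\mathrm E\sum_i\ell_i(x)^2,\qquad \Lambda\varphi(x)=\mathrm E\sum_i\ell_i(x)\varphi(x_i).$$
Conditioning on the design and using the Cauchy–Schwarz inequality, as is usual for linear smoothers, gives
$$\mathrm{WIMSE}\ge\|\Lambda m-m\|^2+c\|v\|^2,\qquad|\Lambda\varphi(x)|\le Cv(x)\Big(n\int\varphi^2\Big)^{1/2}. \tag{A.1}$$
Let $\Psi(G)=1\{G\succeq I\}\iota'G^{-1}$, a bounded function. By exchangeability,
$$\Lambda\varphi(x)=\sum_j\lambda_j\int W_{p_j}(u;h_j)\varphi(x+h_ju)\,du,$$
where
$$W_p(u;h)=Nf(x+hu)k(u)\,\mathrm E\Psi\{G_{n-1}+\Omega(u)\}\,U(u).$$
Define $\bar\Lambda$ in the same way from $\bar W_p$, and write $\mathcal D=h\,\partial/\partial h$.

**Lemma 1.** *If $f\in C^\infty(0,1)$, then for each $r\ge0$, uniformly in $x$, $u$ and $h$,*
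$$|\mathcal D^r(W_p-\bar W_p)|\le C/N,\qquad\Big|\mathcal D^r\Big(\int W_p\,du-1\Big)\Big|\le Ce^{-cN}.$$
*For $r=0$, no smoothness is needed.*

*Proof.* Let $\pi_h(d\xi)=hf(x+h\xi)\,d\xi$ on $[-1,1]$. Each summand of $G_n$ has law $\delta_0+\int(\delta_{\Omega(\xi)}-\delta_0)\,\pi_h(d\xi)$. Put $\Delta_\xi F(G)=F(G+\Omega(\xi))-F(G)$. For bounded $F$, the product rule gives a formula of Margulis–Russo type:
$$\mathcal D\,\mathrm EF(G_n)=n\int\mathrm E\Delta_\xi F(G_{n-1})\,\mathcal D\pi_h(d\xi).$$
By induction, $\mathcal D^r\mathrm E\Psi\{G_{n-1}+\Omega(u)\}$ is the sum, over partitions of $\{1,\dots,r\}$ into blocks $B_1,\dots,B_q$, of
$$(n-1)\cdots(n-q)\int\mathrm E\Delta_{\xi_1}\cdots\Delta_{\xi_q}\Psi\{G_{n-1-q}+\Omega(u)\}\prod_{i=1}^q\mathcal D^{|B_i|}\pi_h(d\xi_i). \tag{A.2}$$
Since $NS=n\int\Omega\,d\pi_h$, the chain rule gives the same sum for $\mathcal D^r\Psi(NS)$, with two changes. The leading factor becomes $n^q$, and the expectation becomes the directional derivative $\partial_{\Omega(\xi_1)}\cdots\partial_{\Omega(\xi_q)}\Psi(NS)$.

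Let $Y=G_{n-1-q}-NS$. Then $\mathrm EY=O(1)$, $\mathrm E|Y|^2\le CN$ and $\Pr(|Y|>c_0N/4)\le Ce^{-cN}$. Within distance $c_0N/2$ of $NS$, the function $\Psi$ is smooth and its $i$th derivatives are $O(N^{-i-1})$. On $\{|Y|\le c_0N/4\}$, write the $q$-fold difference as an integral of the $q$th derivative, and expand that derivative to first order about $NS$. The expectation in (A.2) then differs from the directional derivative by at most
$$C\{N^{-q-2}(1+|\mathrm EY|)+N^{-q-3}(1+\mathrm E|Y|^2)+e^{-cN}\}=O(N^{-q-2}).$$
Each $\mathcal D^i\pi_h$ has total variation $O(h)$, and $(n-1)\cdots(n-q)=n^q\{1+O(1/n)\}$. So the two sums differ by $O(N^{-2})$. The factor $Nf(x+hu)k(u)U(u)$ and its $\mathcal D$-derivatives are $O(N)$, which proves the first bound.

For the second, $\int W_p\,du=\Pr(G_n\succeq I)$. The same differentiation formula, applied to $F(G)=1-1\{G\succeq I\}$, gives the bound $CN^re^{-cN}$. ∎

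**Lemma 2.** *Let $t_1,\dots,t_q$ lie in an interval $I\subset[0,1]$, let $\chi$ be smooth on $I$, and let $\lambda_1,\dots,\lambda_q$ be real. Then*
$$\sum_{j=1}^q\lambda_jt_j\chi(t_j)=\sum_{r=1}^q\chi_r\sum_{j=1}^q\lambda_jt_j^r,\qquad|\chi_r|\le C_q\max_{i<q}\sup_I|\chi^{(i)}|.$$
*If $0\in I$, then $\chi_r=\chi^{(r-1)}(0)/(r-1)!+O(\max_jt_j)$, with a constant depending only on $q$ and bounds for the first $q$ derivatives of $\chi$.*

*Proof.* Let $\sum_r\chi_rt^{r-1}$ be the Hermite interpolant of $\chi$ at the nodes. Its Newton form is $\sum_{i\le q}\chi[t_1,\dots,t_i]\prod_{j<i}(t-t_j)$. The $i$th divided difference equals $\chi^{(i-1)}/(i-1)!$ at a point between the nodes. Both assertions follow. ∎

We also use an elementary fact. If $\phi(h)$ is smooth and even with $\phi(0)=0$, then $\chi(t)=\phi(\sqrt t)/t$ is smooth up to $t=0$, and
$$\max_{i<q}\sup|\chi^{(i)}|\le C\max_{i\le2q}\sup|\phi^{(i)}|. \tag{A.3}$$
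To see this, iterate $d/dt=(2h)^{-1}d/dh$ and $\phi'(h)/h=\int_0^1\phi''(\xi h)\,d\xi$. Then treat the division by $t$ with the same integral formula.

### A.3. Proof of Theorem 2

For (i), use $J$ estimators of the more numerous type, with $h_j=\gamma^jh$ for any fixed $\gamma>1$ and
$$\lambda_j=\prod_{i\ne j}\frac{h_i^2}{h_i^2-h_j^2}.$$
Give the other estimators weight zero. These weights do not depend on $h$. By Lagrange interpolation at zero, they sum to one and satisfy $\sum_j\lambda_jh_j^{2r}=0$ for $1\le r<J$. Theorem 1 gives $\mathrm{WIMSE}=O(h^{4J}+1/(nh))$. Take $h\asymp n^{-1/(4J+1)}$.

Suppose (ii) fails. Then, along a subsequence, there are averages with
$$\mathrm{WIMSE}\le\varepsilon^2=o(n^{-4J/(4J+1)}),\qquad\varepsilon>0.$$
Pass to a further subsequence on which every ratio $h_i/h_j$ converges in $[0,\infty]$. Put two indices in the same *cluster* when this limit is positive and finite. For a cluster $\mathcal C$ with largest bandwidth $H_{\mathcal C}$, define
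$$\mu^{\mathcal C}_{p,r}=\sum_{j\in\mathcal C,\ p_j=p}\lambda_j(h_j/H_{\mathcal C})^{2r},\qquad Q_{\mathcal C}=\sum_{p=0}^1\sum_{r=1}^M|\mu_{p,r}^{\mathcal C}|,$$
where $M=J_0+J_1$. The nodes $t_j=(h_j/H_{\mathcal C})^2$ stay away from zero. Lemma 2 therefore gives, for smooth $\phi_0,\phi_1$,
$$\Big|\sum_{j\in\mathcal C}\lambda_j\phi_{p_j}(h_j)\Big|\le CQ_{\mathcal C}\max_{p,\ r<M}\sup|\mathcal D^r\phi_p|. \tag{A.4}$$
The supremum is over the interval spanned by the bandwidths in the cluster.

*Step 1: the variance bounds every $Q_{\mathcal C}$.* We have $1/N=o(h)$ uniformly on $\mathcal H_n$. Lemma 1 and a Taylor expansion of $\bar W_p$ give
$$W_p(u;h)=k(u)+(1-p)\,h\,uk(u)\frac{f'(x)}{f(x)}+o(h). \tag{A.5}$$
The remainder is uniform and remains $o(h)$ after applying $\mathcal D^r$, $r<M$.

Choose the cluster $\mathcal C$ that maximizes $Q_{\mathcal C}H_{\mathcal C}^{1/2}$, and write $Q,H$ for its values. Any other cluster, with values $Q',H'$, has
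$$Q'\le Q(H/H')^{1/2},\qquad H'/H\to0\text{ or }\infty.$$
Let $\zeta$ be smooth, even, compactly supported and equal to one on $[-1,1]$. For $1\le i\le2M$, put $\Phi_i(\xi)=\xi^i\zeta(\xi)$ and $\varphi_i(z)=\Phi_i((z-x)/H)$. Then $\Lambda\varphi_i(x)=\sum_j\lambda_j\phi_{p_j}(h_j)$, with
$$\phi_p(h)=\int W_p(u;h)\Phi_i(hu/H)\,du.$$

Applied to $\Phi_i(hu/H)$, the operator $\mathcal D$ replaces $\Phi_i(\xi)$ by $\xi\Phi_i'(\xi)$. This preserves parity, compact support and the zero at the origin. Hence
$$|\mathcal D^r\phi_p(h)|\le C\min(h/H,\,H/h).$$
For odd $i$, the bound gains a factor $h$, because the term $k(u)$ in (A.5) integrates to zero. By (A.4), every other cluster contributes $o(Q)$ for even $i$ and $o(HQ)$ for odd $i$.

Within $\mathcal C$, we have $\zeta(hu/H)=1$ for $|u|\le1$. So (A.4) and (A.5) give, for $1\le r\le M$,
$$\begin{aligned}
\Lambda\varphi_{2r}(x)&=\kappa_{2r}(\mu^{\mathcal C}_{0,r}+\mu^{\mathcal C}_{1,r})+o(Q),\\
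\Lambda\varphi_{2r-1}(x)&=H\kappa_{2r}\frac{f'(x)}{f(x)}\mu^{\mathcal C}_{0,r}+o(HQ).
\end{aligned}$$
By (A.1), both left sides are at most $Cv(x)\sqrt{nH}$ in absolute value, and $\|v\|\le C\varepsilon$.

If both types are present, independence implies $A_{0,1}\ne A_{1,1}$. Thus $|f'|\ge c$ on a fixed set of positive $w$-measure. Choose $x$ in that set with $v(x)\le C\varepsilon$. The two identities yield $Q\le C\varepsilon\sqrt{n/H}+o(Q)$. If only one type is present, the first identity alone gives this bound. By the choice of $\mathcal C$, every cluster satisfies
$$Q'\le C\varepsilon\sqrt{n/H'}\le C\varepsilon n^{3/4}. \tag{A.6}$$

*Step 2: replacing $\Lambda$ by $\bar\Lambda$.* Let $x\in\mathcal W$ be arbitrary. Suppose that $|\varphi(x)|\le K$ and $|\mathcal D^r\{\varphi(x+hu)-\varphi(x)\}|\le Kh$ for $r<M$ and $|u|\le1$. Since $\int\bar W_p\,du=1$, Lemma 1 gives
$$\Big|\mathcal D^r\int(W_p-\bar W_p)\varphi(x+hu)\,du\Big|\le CK(h/N+e^{-cN})\le CK/n.$$
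With (A.4) and (A.6), this yields
$$|\Lambda\varphi(x)-\bar\Lambda\varphi(x)|\le CK\varepsilon n^{-1/4}. \tag{A.7}$$

*Step 3: the bias bounds the moments of the weights.* Put
$$\mu_{p,r}=\sum_{p_j=p}\lambda_jh_j^{2r},\qquad\mu=\sum_p\sum_{r=1}^{J_p}|\mu_{p,r}|.$$
Apply Lemma 2 to each type, with $t_j=h_j^2$ and $\chi(t)=b_{p,\sqrt t}(x)/t$. Uniformly on $\mathcal W$,
$$\bar\Lambda m-m=\sum_p\sum_{r=1}^{J_p}\mu_{p,r}\{A_{p,r}+o(1)\}.$$
Independence gives $\|\bar\Lambda m-m\|\ge c\mu$. By (A.1), and (A.7) with $\varphi=m$, it follows that $\mu\le C\varepsilon$.

*Step 4: small moments force a large variance.* Let $\rho=L\varepsilon^{1/(2J)}$, with $L$ a large constant, and $\varphi(z)=\zeta((z-x)/\rho)$. Then $\rho\le1$ for large $n$. The function
$$h\mapsto\int\bar W_p(u;h)\varphi(x+hu)\,du-1$$
is even and vanishes at zero. Its $i$th derivative is $O(\rho^{-i})$ on a fixed neighborhood of zero. Lemma 2 and (A.3) give
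$$|\bar\Lambda\varphi(x)-1|\le C\mu\rho^{-2J}\le CL^{-2J}.$$
By (A.7) with $K=C/\rho$, we also have $\Lambda\varphi(x)-\bar\Lambda\varphi(x)\to0$ uniformly. For large $L$, therefore, $\Lambda\varphi(x)\ge\frac12$ for every $x\in\mathcal W$.

Now (A.1) gives $\varepsilon^2\ge c/(n\rho)$, that is, $\varepsilon^2\ge cn^{-4J/(4J+1)}$. This is a contradiction. ∎

### A.4. Proof of Theorem 3

Let $S_r=\int u^rk(u)f(x+hu)\,du$ and $\delta=\min(a,1-a)$. For a Hölder density, $S_0-f$, $S_1$, $S_2-\kappa_2f$ and $S_3$ are all $O(h^a)$. We have
$$\int u\bar W_0\,du=\frac{S_1}{S_0},\qquad\int u\bar W_1\,du=0,\qquad\int u^2\bar W_1\,du=\frac{S_2^2-S_1S_3}{S_0S_2-S_1^2}.$$
Taylor's theorem therefore gives, uniformly on $\mathcal W$,
$$\begin{aligned}
b_{0,h}&=h\,m'S_1/f+O(h^{1+a+\delta}),\\
b_{1,h}&=\tfrac12h^2m''\{\kappa_2+(S_2-\kappa_2S_0)/f\}+O(h^{2+a+\delta}).
\end{aligned} \tag{A.8}$$
One local constant term has bias $O(h^{1+a})$, and one local linear term has bias $O(h^2)$. Two local linear terms with the weights of Section A.3 have bias $O(h^{2+a})$. Theorem 1 with $h\asymp n^{-1/(2s+1)}$ proves (i).

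For (ii), note first that (A.8) also holds for the exact bias $\mathrm E\hat m_{p,h}-m$. Indeed, the fit reproduces polynomials of degree $p$ whenever $G_n\succeq I$. Subtracting the degree-$p$ Taylor polynomial of $m$ and using Lemma 1 with $r=0$ shows that the two biases differ by $O(h^{1+p}/N+e^{-cN})$. This is $O(h^{2+p})$, since $N\ge1/h$.

We use an inequality of Montgomery and Vaughan (1974). If real frequencies $\omega_l$ are at least $D$ apart, $I$ is a bounded interval and $\sum|z_l|<\infty$, then
$$\left|\int_I\Big|\sum_lz_le^{\mathrm i\omega_lx}\Big|^2dx-|I|\sum_l|z_l|^2\right|\le\frac{2\pi}D\sum_l|z_l|^2. \tag{A.9}$$

Suppose that, along a subsequence, there are averages in the class with $\mathrm{WIMSE}\le\varepsilon^2=o(n^{-2s/(2s+1)})$ and $\varepsilon>0$. Put
$$\alpha_j=\lambda_jh_j^{1+p_j+a},\qquad|\alpha|^2=\sum_j\alpha_j^2,\qquad\mu=\sum_{p_j=1}\lambda_jh_j^2.$$
For $\omega>0$, define
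$$g_0(\omega)=\omega^{-a}\int uk(u)\sin(\omega u)\,du,\qquad g_1(\omega)=\omega^{-a}\int(u^2-\kappa_2)k(u)\cos(\omega u)\,du.$$
Let $F_p(y)=\sum_{p_j=p}\alpha_jg_p(h_je^y)$ and $F_{p,l}=F_p(l\log\theta)$. Spacing gives $\sum_j|\alpha_j|h_j^\delta\le Cd_n^{-\delta}|\alpha|$. Substituting (3) in (A.8), we obtain
$$\Lambda m-m=\tfrac12\kappa_2\mu\,m''+f_1T/f+o(|\alpha|) \tag{A.10}$$
uniformly on $\mathcal W$, where
$$T(x)=-m'(x)\sum_{l\ge0}F_{0,l}\sin(\theta^lx)+\tfrac12m''(x)\sum_{l\ge0}F_{1,l}\cos(\theta^lx).$$

*Step 1: different bandwidths cannot cancel in $F_p$.* The Fourier transform of $F_p$ is $\hat g_p(\tau)\sum_{p_j=p}\alpha_jh_j^{-\mathrm i\tau}$, where $\hat g_p(\tau)=\int_0^\infty g_p(\omega)\omega^{\mathrm i\tau-1}d\omega$. Let $z=-a+\mathrm i\tau$. The classical integrals
$$\int_0^\infty\omega^{z-1}\sin\omega\,d\omega=\Gamma(z)\sin\frac{\pi z}2,\qquad\int_0^\infty\omega^{z-1}(\cos\omega-1)\,d\omega=\Gamma(z)\cos\frac{\pi z}2$$
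converge absolutely. Since $\int(u^2-\kappa_2)k=0$, Fubini's theorem gives
$$\hat g_0(\tau)=\Gamma(z)\sin\frac{\pi z}2\;\kappa_{1-z},\qquad\hat g_1(\tau)=\Gamma(z)\cos\frac{\pi z}2\;(\kappa_{2-z}-\kappa_2\kappa_{-z}).$$
For our kernels and $\operatorname{Re}t\ge0$,
$$\kappa_t\propto\frac{\Gamma((t+1)/2)}{\Gamma((t+3)/2+\nu)}\ne0,\qquad\frac{\kappa_{t+2}}{\kappa_t}=\frac{t+1}{t+3+2\nu}.$$
The last ratio equals $\kappa_2$ only at $t=0$. Thus both $\hat g_p$ are continuous and have no zeros. Within each type, the numbers $\log h_j$ are at least $\log\gamma$ apart. Plancherel's identity and (A.9), on an interval of length $4\pi/\log\gamma$, give
$$\int F_p^2\ge c\sum_{p_j=p}\alpha_j^2.$$

Polynomial multiples of $k$ have bounded variation, so their Fourier transforms are $O(1/\omega)$. Together with an expansion at $\omega=0$, this bounds $g_p(e^y)$ and its derivative in $y$ by $Ce^{-\delta|y|}$. Spacing and the Cauchy–Schwarz inequality then give
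$$\int\{F_p^2+(F_p')^2\}\le C\sum_{p_j=p}\alpha_j^2.$$
These constants depend only on $a$, $\gamma$ and $\nu$. Moreover,
$$\Big|\log\theta\sum_{l\in\mathbb Z}F_{p,l}^2-\int F_p^2\Big|\le2\log\theta\int|F_pF_p'|.$$
So there is $\theta_0>1$ such that, for each fixed $\theta\in(1,\theta_0)$,
$$\sum_{l\in\mathbb Z}(F_{0,l}^2+F_{1,l}^2)\asymp|\alpha|^2. \tag{A.11}$$
The bound $|g_p(\omega)|\le C\omega^{1-a}$ also gives $|F_{p,l}|\le C|\alpha|(\theta^l/d_n)^{1-a}$. Hence
$$\sum_{l\le l_0}|F_{p,l}|=o(|\alpha|)\quad\text{for each fixed }l_0. \tag{A.12}$$

*Step 2: the terms in (A.10) cannot cancel.* By hypothesis, there is a point $x_0$ with $m'(x_0)m''(x_0)\ne0$, near which $w\ge c$. Let $I$ be a short interval around $x_0$. Choose $l_0$ so that the frequencies $\pm\theta^l$, $l>l_0$, are at least $4\pi/|I|$ apart. By (A.9), a real sine and cosine series with these frequencies has squared $L^2(I)$ norm between $|I|/4$ and $3|I|/4$ times the sum of its squared coefficients.

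Apply the lower bound to the terms of $T$ with $l>l_0$, with $m'$ and $m''$ frozen at $x_0$. The upper bound shows that freezing changes the norm by at most half of this lower bound, provided $I$ was chosen short enough. With (A.11) and (A.12), this gives
$$\|T\|_{L^2(I)}\asymp|\alpha|.$$
By duality, the upper bound also shows that the sine and cosine coefficients of any fixed function in $L^2(I)$ at these frequencies are square summable. Together with (A.11) and (A.12), this implies $\int_I(T/f)m''=o(|\alpha|)$. The two main terms in (A.10) are thus asymptotically orthogonal on $I$, and (A.1) gives
$$\mu^2+|\alpha|^2\le C\varepsilon^2.$$
In each row of the table, it follows that
$$\sum_j\lambda_j^2h_j^{2s}\le C\varepsilon^2. \tag{A.13}$$
In the row $s=2$, the single local linear term is controlled by $\mu$. All other terms are controlled by $|\alpha|$.

*Step 3: the variance.* Let $\rho=L\varepsilon^{1/s}$ and $\varphi(z)=1\{|z-x|\le\rho\}$. By Lemma 1, $\int W_p(u;h)\varphi(x+hu)\,du$ is bounded, and it equals $1+O(e^{-c/h})$ when $h\le\rho$. Spacing, (A.13) and the Cauchy–Schwarz inequality give
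$$|\Lambda\varphi(x)-1|\le C\sum_{h_j>\rho}|\lambda_j|+C\sum_j|\lambda_j|e^{-c/h_j}\le CL^{-s}+C\varepsilon.$$
For large $L$ and $n$, this is at most $\frac12$ throughout $\mathcal W$. Then (A.1) gives $\varepsilon^2\ge c/(n\rho)$, that is, $\varepsilon^2\ge cn^{-2s/(2s+1)}$. This is a contradiction. ∎

### A.5. Proof of Corollary 1

We use Theorem 1 of Mourtada et al. (2021). Consider $n_2$ independent, identically distributed observations with regressor $X\in\mathbb R^M$ and $\mathrm E(Y^2\mid X)\le L^2$. That theorem states that minimum-norm least squares, truncated to $[-L,L]$, has expected prediction risk at most $8L^2M/(n_2+1)$ above that of the best linear predictor.

Condition on the first part of the sample. Apply the theorem with $X=1_{\mathcal W}(x_i)(\hat m_j(x_i))_{j\le M}$, $Y=1_{\mathcal W}(x_i)y_i$ and $L=\log n$. The moment condition holds for large $n$ by Assumption 1. Subtracting $\int_{\mathcal W}\sigma^2f$ from both risks and taking expectations gives the inequality.

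The averages constructed for Theorems 2(i) and 3(i) can be placed on the grid $\{\gamma^{-i}\}$. Apply those bounds with the weight function $f1_{\mathcal W}$, and use $w\le Cf1_{\mathcal W}$. ∎
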